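# Cons-Free Corecursion in Logic Programming: from Regular Terms to π

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program is *cons-free* if its clause bodies use only subterms of their heads. We determine which sets of possibly infinite terms, over a finite signature, such programs define under greatest fixed point semantics. They are exactly the effectively closed sets that are decidable in polynomial time on regular terms and satisfy an inequality of Liouville type. For streams over a finite alphabet, we also characterise the cons-free programs without and-parallelism, without or-parallelism, and without search. On streams, the two kinds of parallelism turn out to be equally expressive. A stream that is not ultimately periodic is the only answer of a cons-free program if and only if it is computable and not too well approximated by ultimately periodic streams. The binary expansion of π is generated, without search, by a guarded cons-free program that uses neither kind of parallelism.

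## 1 Introduction

Under greatest fixed point semantics, a logic program defines a set of possibly infinite terms [14]. The usual illustration is the program `Stream`:

```
bit(0) ←
bit(1) ←
stream(scons(x,y)) ← bit(x), stream(y)
```

Coinductive logic programming [7] runs such programs by closing a derivation when a goal recurs. It therefore finds *regular* answers, those with finitely many distinct subterms. The dialect CoALP of Komendantskaya, Power and Schmidt [12] builds answers lazily, through a sequence of *coinductive trees*. Guardedness keeps each tree finite, and its branches can be built in parallel. One argument made in [12] for this design is that interesting streams need not be regular, and the example offered is π.

Subsequent work supplied productivity checks and sound derivation methods [5, 10, 11]. We address two questions about expressive power.

- ★ Which irregular terms can be defined, and does their definition need any means beyond those used in `Stream`?
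- ★★ What is contributed by and-parallelism, by or-parallelism, and by search?

`Stream` is *cons-free*: every argument in a body is a subterm of the head. A cons-free program has no accumulators and no existential variables. Its only memory is a fixed number of pointers into the term being defined. It can still define an irregular stream that has an evident self-similarity, as `Morse` does:

```
morse(scons(0,x)) ← double(scons(0,x), scons(0,x))
double(scons(0,x), scons(0,scons(1,y))) ← double(x,y)
double(scons(1,x), scons(1,scons(0,y))) ← double(x,y)
```

We show that no self-similarity is needed. A program can use the irregularity of its own answer as a supply of counters, so the only obstacles to cons-free definability lie at the regular terms.

Our main result is Theorem 8, in Section 3. Over any finite signature, a set $K$ is defined by a cons-free program if and only if:

1. $K$ is effectively closed;
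2. membership of regular terms in $K$ is decidable in polynomial time; and
3. a regular term outside $K$ agrees with members of $K$ only to a depth polynomial in its size.

The same conditions describe all programs without existential variables whose regular goals generate polynomially many subgoals.

Section 4 shows that the program can be guarded if $K$ has no finite member. It also derives a normal form over signatures containing that of `Stream`. Every logic program is equivalent to a guarded one that is cons-free apart from one non-recursive clause.

Section 5 answers ★★ for cons-free programs on streams. Forbidding either kind of parallelism replaces polynomial time by $\mathsf{NL}$ in condition 2, and forbidding both replaces it by $\mathsf L$. A companion statement describes when search can be avoided. We then treat π, for which condition 3 follows from Mahler's bound on rational approximations.

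The closest earlier results concern finite data. Givan and McAllester [6] and Jones [9] characterised polynomial time by rules and programs that construct no terms. Otto [18] captured bisimulation-invariant polynomial time on finite graphs, in a logic with both least and greatest fixed points. Shapiro [21] related and-or branching to alternation. For infinite data, Leivant and Ramyaa [13] related ramified corecursion to transducers with several cursors. Salo and Törmä [20] showed that three heads which notice when they meet recognise every effectively closed subshift. That infinite structures can supply counters is also familiar from program schemes with equality tests [22].

The difficulty here is that a program cannot branch on whether two pointers coincide. It sees only the infinite terms they point to, and no finite observation establishes that these are equal. This is the source of condition 3.

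## 2 Infinite Terms and Programs that Define Them

We fix notation for infinite terms, and then recall the trees used by CoALP.

### 2.1 Background Definitions

Let $\Sigma$ be a finite non-empty signature, and let $\mathcal T$ be the set of finite and infinite ground terms over it. Programs are finite sets of Horn clauses, with function symbols from $\Sigma$ and arbitrary predicate symbols.

Let $T_P$ be the immediate consequence operator of $P$ on ground atoms over $\mathcal T$, and let $M_P$ be its greatest fixed point. Write $T_P{\downarrow}k$ for the $k$-th iterate of $T_P$ on the set of all ground atoms. We use two standard facts [14, Chapter 6]: $\mathcal T$ is compact, and $M_P=\bigcap_k T_P{\downarrow}k$. A program with a designated predicate $p$ of arity $r\ge1$ *defines* the set $\{\bar t\in\mathcal T^r : p(\bar t)\in M_P\}$.

**Definition 1.** The *separation* $\operatorname{sep}(s,t)$ is the least depth at which $s$ and $t$ carry different symbols. The root has depth $0$, and $\operatorname{sep}(t,t)=\infty$. For tuples we take the minimum over components. A *ball of depth $d$* is a class of the equivalence relation $\operatorname{sep}\ge d$.

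A tuple is *regular* if its components have finitely many distinct subterms. Its *size* is their number. Its *spread* is the greatest separation of two distinct subterms, or $0$ if there is only one.

There are finitely many balls of each depth. Regular tuples are given to algorithms as finite graphs, which can be minimised in polynomial time. The next lemma is Moore's familiar argument for automata.

**Lemma 2.** *In a set of $m$ terms closed under subterms, distinct members have separation less than $m$.*

**Proof.** The partition by $\operatorname{sep}\ge d+1$ refines the partition by $\operatorname{sep}\ge d$, and is obtained from it by a rule independent of $d$. So the sequence is constant from its first repetition, and it has at most $m-1$ proper refinements. □

A variable of a clause is *existential* if it occurs only in the body. In a program without such variables, a ground atom $H\theta$ *calls* $B\theta$ whenever $B$ is in the body of a clause with head $H$.

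**Definition 3.** A program is *cons-free* if, in each clause, every argument of a body atom is a subterm of an argument of the head. A program is *feasible* if it has no existential variables and, for regular $\bar s$, the number of atoms reachable by calls from $p(\bar s)$ is bounded by a polynomial in the size of $\bar s$.

Feasibility says that exhaustive evaluation of a regular goal, with a table of the atoms already visited, stops in polynomial time. Cons-free programs are feasible, since all arguments of reachable atoms are subterms of $\bar s$.

**Example 4.** `Stream`, `Morse`, and the programs `ListNat` and $GC^g$ of [12] are cons-free. The program `from(x,scons(x,y)) ← from(s(x),y)` is not.

### 2.2 Coinductive Trees

Goals in this subsection are finite atoms, possibly with variables.

**Definition 5.** The *coinductive tree* [12] of a goal has that goal as its root. An and-node $A$ has one or-child for each clause $H\gets B_1,\dots,B_m$ that *matches* it, meaning that $A=H\theta$ for some $\theta$. That or-node has the and-children $B_1\theta,\dots,B_m\theta$.

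The *failed* and-nodes form the least set closed under the following rule. A node $A$ is failed if every clause whose head has a common ground instance with $A$ matches $A$ and gives it a failed and-child.

In a cons-free program, induction shows that a failed atom has no ground instance in $M_P$. A *coinductive derivation* passes from one tree to the next by applying to the root a unifier of some node with some clause head.

**Definition 6.** A program is *guarded* if the following holds in the coinductive tree of every goal. Whenever $q(\bar t')$ is a proper descendant of $q(\bar t)$, some $t'_i$ is a proper subterm of $t_i$.

This is a strong form of the constructor reduction tested by Guardedness checks 1–3 of [12], imposed on all goals. It makes every coinductive tree finite. Indeed, by Dickson's lemma, an infinite branch would contain two atoms with the same predicate between which no argument decreases in size.

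## 3 Semantics of Cons-Free Programs

In this section we state the characterisation, prove that its conditions are necessary, and develop the tools for the converse.

**Definition 7.** For $K\subseteq\mathcal T^r$, consider the following conditions.

- **(C1) Effective closure.** The complement of $K$ is the union of a computably enumerable family of balls.
- **(C2) Tractability.** Membership of regular tuples in $K$ is decidable in polynomial time.
- **(C3) Liouville condition.** There is an integer $c\ge1$ such that $\operatorname{sep}(\bar s,\bar t)<cn^c$ whenever $\bar t\in K$ and $\bar s\notin K$ is regular of size $n$.

The name of (C3) recalls Liouville's lower bound on the distance from a rational number to an algebraic irrational.

**Theorem 8 (Characterisation).** *For a finite signature and $K\subseteq\mathcal T^r$, the following are equivalent.*

1. *$K$ is defined by a cons-free program.*
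2. *$K$ is defined by a feasible program.*
3. *$K$ satisfies (C1), (C2) and (C3).*

### 3.1 Necessity of the Conditions

**Proposition 9.** *A set defined by any logic program satisfies (C1).*

**Proof.** An atom lies in $T_P{\downarrow}k$ if and only if it has a ground proof tree expanded to depth $k$. There are finitely many ways to choose the clauses of such a tree, and each gives a finite system of term equations. So $\{\bar t:p(\bar t)\in T_P{\downarrow}k\}$ is a finite union of projections of compact sets, and is closed. Whether it meets a given ball is decided by unification without the occurs check. Enumerate the balls that miss it for some $k$. □

**Proposition 10.** *A set defined by a feasible program satisfies (C2) and (C3).*

**Proof.** Let $\bar s$ be regular of size $n$, and let $G$ be the set of atoms reachable from $p(\bar s)$. A call creates boundedly many new subterms. So the arguments in $G$ have $m=n+O(|G|)$ subterms in all, and $G$ can be computed in polynomial time. As $G$ is closed under calls, the sets $G\cap T_P{\downarrow}k$ can be computed one from another. They reach $G\cap M_P$ by $k=|G|$. This gives (C2).

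Let $h\ge1$ exceed the depth of every position in the arguments of the clause heads. We prove the following claim by induction on $k$.

> If $A\in G\setminus T_P{\downarrow}k$, and a ground atom $A'$ with the same predicate has $\operatorname{sep}(A,A')\ge m+kh$, then $A'\notin M_P$.

Here the separation of atoms is that of their argument tuples. The case $k=0$ is vacuous. For $k\ge1$, suppose that $A'=H\theta'$ for a clause whose body, under $\theta'$, lies in $M_P$.

The atom $A$ carries the function symbols of $H$, because they lie at depth less than $h$. The subterms of $A$ at two occurrences of one variable of $H$ have separation at least $m$, so they are equal by Lemma 2. Hence $A=H\theta$, where $\operatorname{sep}(x\theta,x\theta')\ge m+(k-1)h$ for every variable $x$ of the clause. Some body atom $B$ has $B\theta\notin T_P{\downarrow}(k-1)$. By induction $B\theta'\notin M_P$, a contradiction.

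Taking $A=p(\bar s)$ and $k=|G|$ gives (C3). □

### 3.2 A Calculus of Finite Observations

For the converse it is easier to describe the complement of $K$, using least fixed points.

Let $a\ge1$ bound the arities in $\Sigma$, and write $\operatorname{top}(t)$ for the root symbol of $t$. For $1\le i\le a$, let $t{\cdot}i$ be the $i$-th argument of $t$, or $t$ itself if there is no such argument. If $\operatorname{top}(s)=\operatorname{top}(t)$, then

$$\operatorname{sep}(s,t)=1+\min_{i\le a}\operatorname{sep}(s{\cdot}i,\,t{\cdot}i).\tag{1}$$

**Definition 11.** A *test system* is a finite set of definitions $R(\bar x)\Leftarrow\varphi_R$. Each $\varphi_R$ is built with $\wedge$ and $\vee$ from tests $\operatorname{top}(x)=f$ and from calls to the defined relations. The arguments of calls have the form $x$ or $x{\cdot}i$, and all variables are among $\bar x$. A relation on $\mathcal T$ is *detectable* if it is a component of the least solution of a test system.

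Equality and inequality of root symbols are finite combinations of tests. Detectable relations may be used in further systems. We may also quantify existentially over the subterms $y$ of a given term, by starting the following definition at that term:

$$\mathit{Some}(y,\bar z)\Leftarrow\varphi(y,\bar z)\vee\bigvee_{i\le a}\mathit{Some}(y{\cdot}i,\bar z).$$

**Lemma 12.** *The complement of a detectable relation is defined by a cons-free program.*

**Proof.** Take a definition $R(x_1,\dots,x_m)\Leftarrow\varphi_R$ and symbols $f_1,\dots,f_m$. Substitute $f_j(\bar y_j)$ for $x_j$, with fresh variables. Every test now has a truth value, and every argument of a call is a subterm of some $f_j(\bar y_j)$. Write $\varphi_R$ as a conjunction of disjunctions of calls. For each conjunct $R_1(\bar u_1)\vee\dots\vee R_l(\bar u_l)$, form the clause

$$\overline R(f_1(\bar y_1),\dots,f_m(\bar y_m))\gets \overline{R_1}(\bar u_1),\dots,\overline{R_l}(\bar u_l).$$

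Do this for every $R$ and every choice of symbols. The resulting program is cons-free, and its operator $T_P$ is the De Morgan dual of the operator of the test system. So its greatest fixed point is the complement of the least solution. □

The next lemma is an instance of Moschovakis's stage comparison [17].

**Lemma 13.** *The relation "$s\ne t$ and $\operatorname{sep}(s,t)\le\operatorname{sep}(u,v)$" is detectable.*

**Proof.** Define

$$\mathit{Le}(s,t,u,v)\Leftarrow \operatorname{top}(s)\ne\operatorname{top}(t)\ \vee\ \Big(\operatorname{top}(u)=\operatorname{top}(v)\wedge\bigvee_{i\le a}\bigwedge_{j\le a}\mathit{Le}(s{\cdot}i,t{\cdot}i,u{\cdot}j,v{\cdot}j)\Big).$$

By (1), the stated relation is a solution. By induction on $\operatorname{sep}(s,t)$, it is contained in every solution. □

A *ruler* is a pair of distinct terms $\rho,\rho'$, and its *length* is $D=\operatorname{sep}(\rho,\rho')$. Being a ruler is detected by $\mathit{Le}(\rho,\rho',\rho,\rho')$. Given a ruler, write $u\sim v$ for $\operatorname{sep}(u,v)>D$. This equivalence has finitely many classes. Unlike equality, both it and its negation are detectable:

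$$u\not\sim v\iff \mathit{Le}(u,v,\rho,\rho'),$$

$$u\sim v\iff \operatorname{top}(u)=\operatorname{top}(v)\wedge\bigwedge_{j\le a}\mathit{Le}(\rho,\rho',u{\cdot}j,v{\cdot}j).$$

### 3.3 Regular Approximations

A ruler lets us extract a regular tuple from an arbitrary one. The construction follows the closing of an observation table in Angluin's learning algorithm [1]. Our task is to carry it out within a test system.

Fix $\bar t=(t_1,\dots,t_r)$ and a ruler of length $D$. Put $b=a+r$, and extend the notation by $u{\cdot}(a+j)=t_j$.

**Definition 14.** Let $u_0=t_1$. Given $u_0,\dots,u_k$, *choose* the lexicographically first pair $(j,i)$, with $j\le k$ and $1\le i\le b$, such that $u_j{\cdot}i$ is equivalent to none of $u_0,\dots,u_k$. Put $u_{k+1}=u_j{\cdot}i$. Stop when there is no such pair. This gives a finite ordered set $S=\{u_0,\dots,u_{n-1}\}$.

For $u\in S$, let $\delta_i(u)$ be the unique member of $S$ equivalent to $u{\cdot}i$. Let $\hat u$ be the term obtained by unfolding, from $u$, the graph with labels $\operatorname{top}$ and edges $\delta_1,\dots,\delta_a$. The *approximation* of $\bar t$ is the regular tuple $\bar s$ with $s_j=\widehat{\delta_{a+j}(u_0)}$.

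**Lemma 15.** *The approximation $\bar s$ has size $n$ and spread at most $D$, and $\operatorname{sep}(\bar s,\bar t)>D$. If $\bar t$ is regular of spread $D$, then $\bar s=\bar t$.*

**Proof.** We show that $\operatorname{sep}(\hat u,u)\ge d$ for all $u\in S$, by induction on $d\le D+1$. The roots agree, $\hat u{\cdot}i=\widehat{\delta_i(u)}$ for $i\le a$, and $\delta_i(u)\sim u{\cdot}i$. So the induction step follows from (1).

Thus $\hat u\sim u$, and $s_j\sim t_j$. Since the members of $S$ are pairwise inequivalent, the terms $\hat u$ have pairwise separation at most $D$. They are exactly the subterms of $\bar s$, because every $u_{k+1}$ is $\delta_i(u_j)$ for some $j\le k$.

In the last case, $\sim$ is equality on the subterms of $\bar t$. Hence $\delta_i(u)=u{\cdot}i$ and $\hat u=u$. □

In general $\sim$ is not a congruence, so we cannot replace a member of $S$ by an equivalent term. Quantifiers must reach the members of $S$ themselves. From now on, all definitions carry $\bar t,\rho,\rho'$ as unwritten parameters.

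**Lemma 16.** *One test system, for all $\bar t$ and all rulers, detects on $S$ the relations $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$ of the order $u_0,\dots,u_{n-1}$. Moreover, existential quantification over $S$ preserves detectability.*

**Proof.** Let $\exists y\,\varphi(y,\bar z)$ abbreviate $\mathit{Walk}_\varphi(t_1,\bar z)$, where

$$\mathit{Walk}_\varphi(y,\bar z)\Leftarrow\varphi(y,\bar z)\vee\bigvee_{i\le b}\big(\mathit{New}_i(y)\wedge\mathit{Walk}_\varphi(y{\cdot}i,\bar z)\big).$$

Make the following definitions simultaneously with these, for $1\le i\le b$:

$$\begin{aligned}
\mathit{First}(u)&\Leftarrow u\sim t_1\\
\mathit{Seen}_i(y,u)&\Leftarrow y{\cdot}i\sim u\ \vee\ \exists v\,(\mathit{Succ}(v,u)\wedge\mathit{Seen}_i(y,v))\\
\mathit{Fresh}_i(y,u)&\Leftarrow y{\cdot}i\not\sim u\ \wedge\ \big(\mathit{First}(u)\vee\exists v\,(\mathit{Succ}(v,u)\wedge\mathit{Fresh}_i(y,v))\big)\\
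\mathit{Scan}_1(y,u)&\Leftarrow \mathit{First}(y)\ \vee\ \exists v\,(\mathit{Scan}_{b+1}(v,u)\wedge v\not\sim u\wedge\mathit{Succ}(v,y))\\
\mathit{Scan}_{i+1}(y,u)&\Leftarrow \mathit{Scan}_i(y,u)\wedge\mathit{Seen}_i(y,u)\\
\mathit{New}_i(y)&\Leftarrow \exists u\,(\mathit{Scan}_i(y,u)\wedge\mathit{Fresh}_i(y,u))\\
\mathit{Succ}(u,v)&\Leftarrow \exists y\ \textstyle\bigvee_{i\le b}(\mathit{Scan}_i(y,u)\wedge\mathit{Fresh}_i(y,u)\wedge y{\cdot}i\sim v)\\
\mathit{Last}(u)&\Leftarrow \mathit{Scan}_{b+1}(u,u).
\end{aligned}$$

The auxiliary relations have the following intended meanings on $S$.

- $\mathit{Seen}_i(u_j,u_k)$ says that $u_j{\cdot}i$ is equivalent to one of $u_0,\dots,u_k$, and $\mathit{Fresh}_i$ is its negation.
- $\mathit{Scan}_i(u_j,u_k)$ says that $j\le k$, and that $\mathit{Seen}_{i'}(u_{j'},u_k)$ for every pair $(j',i')$ before $(j,i)$ with $i'\le b$.
- $\mathit{New}_i(u_j)$ says that $(j,i)$ is chosen at some step.
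- $\mathit{Walk}_\varphi(y,\bar z)$ is only required to imply that some member of $S$ satisfies $\varphi$.

*Soundness.* Use induction on the stages of the least solution, for arguments in $S$. Each right-hand side, read with the intended meanings, implies the intended meaning of its left-hand side. Apart from the exact tests $\sim$ and $\not\sim$, the only call that could leave $S$ is $\mathit{Walk}_\varphi(y{\cdot}i,\bar z)$. It is accompanied by $\mathit{New}_i(y)$, which by induction ensures that $y{\cdot}i\in S$.

*Completeness.* Suppose that we have derived $\mathit{Succ}(u_l,u_{l+1})$ for $l<k$, and the $\mathit{New}$ facts for the pairs that produced $u_1,\dots,u_k$. For $k=0$ this is vacuous. Then the quantifiers reach each of $u_0,\dots,u_k$.

The true instances of $\mathit{Seen}_i(y,u_l)$ and $\mathit{Fresh}_i(y,u_l)$ with $l\le k$ follow by induction on $l$. The true instances of $\mathit{Scan}_i(u_j,u_k)$ then follow by induction on $(j,i)$. If $k<n-1$, the next chosen pair satisfies both $\mathit{Scan}$ and $\mathit{Fresh}$, which gives its $\mathit{New}$ fact and $\mathit{Succ}(u_k,u_{k+1})$. If $k=n-1$, we obtain $\mathit{Last}(u_k)$.

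So $\mathit{New}$ is exact on $S$, and the walks from $t_1$ visit exactly $S$. □

We can now use the Datalog form of the Immerman–Vardi theorem.

**Theorem 17** ([19]; see also [3]). *Consider finite relational structures with at least two elements, equipped with the relations $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$ of a linear order. Every polynomial-time property of such structures is expressed by a Datalog program in which only input relations are negated.*

**Lemma 18.** *Let $Q$ be a polynomial-time property of regular tuples, and let $e\ge1$. The following relations of $(\bar t,\rho,\rho')$ are detectable, where $\bar s$ is the approximation and $n$ its size:*

1. *$\rho\ne\rho'$, $n\ge2$, and $Q(\bar s)$;*
2. *$\rho\ne\rho'$ and $\operatorname{sep}(\bar s,\bar t)\ge n^e-1$.*

**Proof.** In both parts we conjoin the test that $\rho,\rho'$ is a ruler.

For 1, the condition $n\ge2$ is $\exists v\,\mathit{Succ}(t_1,v)$. Apply Theorem 17 to the ordered set $S$, with its labels and the graphs of $\delta_1,\dots,\delta_b$. Equality on $S$ is $\sim$, and $\delta_i(u)=v$ is $u{\cdot}i\sim v$. These relations, the labels and $\mathit{First}$ are detectable together with their negations. Also $\neg\mathit{Last}(u)$ is $\exists v\,\mathit{Succ}(u,v)$, and $\neg\mathit{Succ}(u,v)$ is $\mathit{Last}(u)\vee\exists w\,(\mathit{Succ}(u,w)\wedge w\not\sim v)$. By Lemma 16, the Datalog program can therefore be transcribed as a test system.

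For 2, let tuples $\bar k\in S^e$ denote the numbers below $n^e$, in lexicographic order. Their $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$ relations are positive combinations of those on $S$ and of $\sim$. Define

$$\begin{aligned}\mathit{Near}(x,u,\bar k)\Leftarrow{}&\mathit{First}(\bar k)\ \vee\ \Big(\operatorname{top}(x)=\operatorname{top}(u)\ \wedge\\ &\quad\bigwedge_{i\le a}\exists v\,\exists\bar l\,\big(u{\cdot}i\sim v\wedge\mathit{Succ}(\bar l,\bar k)\wedge\mathit{Near}(x{\cdot}i,v,\bar l)\big)\Big).\end{aligned}$$

Let $x$ be any term, $u\in S$, and $k$ the number denoted by $\bar k$. By (1) and induction on $k$, the relation holds exactly when $\operatorname{sep}(x,\hat u)\ge k$. So the required relation is

$$\bigwedge_{j\le r}\exists v\,\exists\bar k\,\big(t_j\sim v\wedge\mathit{Last}(\bar k)\wedge\mathit{Near}(t_j,v,\bar k)\big).\qquad\Box$$

### 3.4 Sufficiency of the Conditions

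**Proof of Theorem 8.** We have seen that 1 implies 2 and that 2 implies 3. Assume 3. By Lemma 12, it suffices to detect the complement of $K$.

Fix an algorithm that enumerates balls as in (C1), and a constant $c$ as in (C3). For a regular tuple $\bar s$ of size $n$, consider two polynomial-time properties.

- $Q_1(\bar s)$ says that $\bar s\notin K$.
- $Q_2(\bar s)$ says that, within $n$ steps, the algorithm lists a ball that contains $\bar s$ and has depth at most the spread of $\bar s$.

There are finitely many tuples of size $1$. For each one outside $K$, fix a ball that contains it and misses $K$. Let $U$ be the union of these balls. It is detectable, since it depends on finitely many symbols.

Say that $\bar t$ is *rejected* if $\bar t\in U$, or if some ruler made of subterms of $\bar t$ gives an approximation $\bar s$ of size $n\ge2$ such that

- (a) $Q_1(\bar s)$ and $\operatorname{sep}(\bar s,\bar t)\ge n^{2c}-1$, or
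- (b) $Q_2(\bar s)$.

Rejection is detectable by Lemma 18. We show that it coincides with non-membership.

*Soundness.* The set $U$ misses $K$. In case (a), we have $n^{2c}-1\ge cn^c$, so $\bar t\notin K$ by (C3). In case (b), Lemma 15 shows that the depth of the ball is at most $D<\operatorname{sep}(\bar s,\bar t)$. So the ball contains $\bar t$.

*Completeness for regular tuples.* Let $\bar t\notin K$ be regular. If it has size $1$, it lies in $U$. Otherwise take a ruler realising its spread. Then $\bar s=\bar t$, and (a) holds.

*Completeness for irregular tuples.* Let $\bar t\notin K$ be irregular, and let $B$ be a listed ball containing it. There are infinitely many subterms of $\bar t$ and finitely many balls of each depth. So $\bar t$ contains rulers of arbitrarily great length $D$.

As $D$ grows, the approximations converge to $\bar t$. Their sizes tend to infinity, because there are finitely many regular tuples of each size and none equals $\bar t$. Their spreads also tend to infinity, because a tuple of spread $d$ has at most one subterm in each ball of depth $d+1$. So, for large $D$, the ball $B$ is listed within $n$ steps, contains $\bar s$, and has depth at most the spread of $\bar s$. Thus (b) holds. □

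## 4 Guarded Normal Forms

The programs just constructed may have infinite coinductive trees. A known remedy is to add an argument that is consumed at every step [5]. Here we let that argument run along the answer itself, so that no existential variable is needed.

**Proposition 19.** *Let $K$ be defined by a cons-free program, and suppose that every tuple in $K$ has an infinite component. Then $K$ is defined by a guarded cons-free program.*

**Proof.** Give every predicate a new last argument, and write $A[z]$ for the atom $A$ extended by $z$. Replace each clause $H\gets B_1,\dots,B_m$ by the clauses

$$H[f(z_1,\dots,z_l)]\gets B_1[z_i],\dots,B_m[z_i],$$

for all $f\in\Sigma$ of arity $l\ge1$ and all $i\le l$. Add a new designated predicate, with clauses $p'(\bar x)\gets p(\bar x)[x_j]$ for $j\le r$. The program is cons-free, and the last argument makes it guarded.

Erasing last arguments turns a possibly infinite ground proof in the new program into one in the old program $P$. Conversely, an infinite term has an infinite argument. So the atoms $A[z]$ with $A\in M_P$ and $z$ infinite form a post-fixed point for the new program. □

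One fixed irregular stream is enough to remove the need for (C2) and (C3).

**Corollary 20 (Normal form).** *Suppose that $\Sigma$ contains `0`, `1` and `scons`. Every set satisfying (C1), and hence every set defined by a logic program, is defined by a guarded program that is cons-free apart from one non-recursive clause $p(\bar x)\gets q(\bar x,z)$.*

**Proof.** Let $K$ satisfy (C1), and let $\tau$ be the Thue–Morse stream, defined by `Morse`. It contains no factor $www$ with $w$ non-empty [15].

Suppose that $s$ has size at most $n$ and $\operatorname{sep}(s,\tau)>3n$. Then two tails of $s$, at positions $i<j\le n$, coincide. So $\tau$ has a cube of period $j-i$ starting at $i$, which is impossible.

Hence $K\times\{\tau\}$ has no regular member, and it satisfies (C2) and (C3). It satisfies (C1) because $\tau$ is computable. Let $q$ define it, using Theorem 8 and Proposition 19. □

## 5 Parallelism and Search on Streams

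We now let $\Sigma$ consist of unary symbols, including $0$ and $1$, so that $\mathcal T=\Sigma^\omega$. One may read $\gamma(x)$ as `scons(γ,x)`. For a finite word $w$, the term $w(y)$ consists of $w$ followed by the variable $y$.

A *lasso* is a pair of words $(u,v)$ with $v$ non-empty. It has *length* $|uv|$ and denotes the stream $uv^\omega$. The regular streams are those denoted by lassos, and the size of such a stream is the least length of a lasso for it. We write $\operatorname{Pref}(K)$ for the set of finite prefixes of members of $K$.

**Definition 21.** A program is *and-free* if every body has at most one atom. It is *or-free* if no two clause heads have a common ground instance. It is *sequential* if it is both.

A cons-free program *generates $K\subseteq\Sigma^\omega$ without search* if it defines $K$, and the root of the coinductive tree of $p(w(y))$ is failed for every $w\notin\operatorname{Pref}(K)$.

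In a program that generates without search, a wrong letter is exposed by the tree in which it first appears. No partial answer that survives its own tree ever has to be withdrawn.

**Theorem 22 (Parallelism and search).** *Let $K\subseteq\Sigma^\omega$, and let $\mathcal P$ and $\mathcal C$ be given by a row of this table.*

| Class $\mathcal P$ of cons-free programs | Complexity class $\mathcal C$ |
|---|---|
| all | $\mathsf P$ |
| and-free | $\mathsf{NL}$ |
| or-free | $\mathsf{NL}$ |
| sequential | $\mathsf L$ |

1. *A program in $\mathcal P$ defines $K$ if and only if $K$ satisfies (C1) and (C3), and the set of lassos denoting members of $K$ is in $\mathcal C$.*
2. *A program in $\mathcal P$ generates $K$ without search if and only if $K$ is closed, $K$ satisfies (C3), and $\operatorname{Pref}(K)\in\mathcal C$.*

*In both parts the program can be chosen guarded.*

We use two classical facts: $\mathsf{NL}=\mathsf{coNL}$ [8], and $\mathsf P$ equals alternating logarithmic space [2].

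### 5.1 Programming with Cursors

A *cursor program* has finitely many Boolean variables, and finitely many cursors into an input stream. All cursors start at position $0$. The program may:

- read the letter under a cursor, advance a cursor, or copy one cursor to another;
- set a Boolean variable, possibly by an existential or a universal choice;
- fail.

Advancing from a position counts as reading it. Instructions are combined by sequencing, conditionals and loops. A loop may be left at any point. Every loop *owns* a cursor, which is advanced whenever the loop repeats and is not otherwise changed inside it.

To translate a cursor program into clauses, take a predicate for each program point and valuation of the Boolean variables, with one argument per cursor. Use the following clauses, where $\gamma$ ranges over $\Sigma$.

| Instruction | Clauses |
|---|---|
| start | $p(z)\gets q_0(z,\dots,z)$ |
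| read | $q(\dots,\gamma(z_i),\dots)\gets q_\gamma(\dots,\gamma(z_i),\dots)$ |
| advance | $q(\dots,\gamma(z_i),\dots)\gets q'(\dots,z_i,\dots)$ |
| copy | $q(\dots,z_i,\dots)\gets q'(\dots,z_j,\dots)$ |
| control step | $q(\bar z)\gets q'(\bar z)$ |
| universal choice | $q(\bar z)\gets q'(\bar z),\,q''(\bar z)$ |
| existential choice | $q(\bar z)\gets q'(\bar z)$ and $q(\bar z)\gets q''(\bar z)$ |
| fail | none |

The coinductive tree of $p(w(y))$ follows the runs of the cursor program for as long as they read only positions below $|w|$.

**Lemma 23.** *The translation is cons-free and guarded. It is and-free if there is no universal choice, and or-free if there is no existential choice.*

**Proof.** Only guardedness needs an argument. A repeated predicate on a branch gives a path from a program point back to itself. Among the loops repeated on this path, take an outermost one. The path stays inside that loop, since leaving and re-entering it would repeat an enclosing loop. So its cursor is advanced at least once and is not otherwise changed. The corresponding argument becomes a proper subterm of what it was. □

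The next lemma is the core of the section. For a prefix-closed set $W$ of words, let $\lim W$ be the set of streams all of whose prefixes lie in $W$.

**Lemma 24.** *Let $W\in\mathcal C$ be prefix-closed, and suppose that some integer $c\ge1$ has the following property.*

> *(∗) If a stream is denoted by a lasso of length $n$, and its prefix of length $cn^c$ lies in $W$, then the stream lies in $\lim W$.*

*Then a guarded program in $\mathcal P$ defines $\lim W$, and makes $p(w(y))$ failed for every $w\notin W$.*

**Proof.** We construct a cursor program. For an input $x$, write $x[k]$ for the letter at position $k$, $x[0,k)$ for the prefix of length $k$, and $x_k$ for the suffix starting at $k$. The program will obey this discipline:

> (†) Position $k$ is read only if $x[0,k)\in W$.

It works in stages $n=0,1,2,\dots$, and keeps one cursor at position $0$ throughout. The following invariant holds at the start of stage $n$.

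- The suffixes $x_0,\dots,x_n$ are distinct. Let $R$ be the least number of initial letters that tells them all apart, and put $E=n+R$.
- One cursor stands at $n$. If $n\ge1$, two more stand at positions at most $n$ and form a ruler of length $R-1$.
- All prefixes of $x$ of length less than $E$ lie in $W$.

For $n=0$ we have $R=E=0$, and the invariant is trivial. The loop over stages owns the cursor at $n$.

**Registers.** Let $n\ge1$. We use two kinds of digit.

A *ruler digit* has $R$ values. It is reset by copying the ruler, and incremented by advancing both copies. It is maximal when the copies read different letters.

A *position digit* has $n+1$ values, and is a cursor at a position at most $n$. It is maximal when its suffix agrees with $x_n$ on $R$ letters. This is tested on copies of the two cursors, with a ruler digit counting the letters.

These operations read only positions below $E$. Put $N=(n+1)R$, so that $N\ge\max(2,n+1,E)$. For a constant $\kappa$, a *register* consists of $\kappa$ digits of each kind, and holds a number modulo $N^\kappa$. It can be reset, copied, incremented and tested for maximality.

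A block can be repeated $N^\kappa$ times by $2\kappa$ nested loops, each owning a cursor of a fresh digit. Decrement, comparison, addition, doubling and halving are then obtained by counting within such repetitions. In the same way we can load $n$ and $R$ into registers, and place a cursor at a position held in a register.

**Checks.** Take a machine for $W$ that uses logarithmic space and halts in polynomial time on every branch. According to the row of the table, take it alternating, existential, universal or deterministic. For large enough $\kappa$, its configurations on inputs of length $m\le\max(E,c(n+1)^c)$ fit into finitely many registers, and it halts within $N^\kappa$ steps.

The subroutine $\mathit{check}(m)$ simulates the machine on $x[0,m)$. A rejecting branch fails, and an accepting branch continues with the next instruction. The subroutine reads only positions below $\max(m,E)$. All choices in the program occur within checks.

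**Stage $n$.** The stage has four steps.

1. Run $\mathit{check}(E)$.
2. Look for $i\le n$ such that $x_i$ and $x_{n+1}$ agree on their first $R$ letters. There is at most one. If there is none, go to stage $n+1$ with the same ruler.
3. Otherwise put $\ell=n+1-i$. For $m=E+1,\dots,c(n+1)^c$, run $\mathit{check}(m)$, and then leave this loop if $x[m]\ne x[m-\ell]$.
4. Advance two cursors together from $i$ and $n+1$ until they read different letters, possibly forever. If they do, go to stage $n+1$ with the ruler $(x_i,x_{n+1})$.

At stage $0$, steps 1–3 concern only the first $c+1$ letters. They are written as a finite decision tree, without registers.

**The invariant and the discipline.** For the moment, regard each check as one instruction that fails exactly when its word is outside $W$.

Step 1 respects (†) by the invariant. Step 2 reads positions up to $n+R=E$, which step 1 has made permissible. If it finds no $i$, then $R$ is unchanged and $E$ increases by one, so the invariant is restored.

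Otherwise, let $s$ be the stream that begins with $x[0,n+1)$ and repeats its last $\ell$ letters forever. It has a lasso of length $n+1$. The first position at which $x$ differs from $s$ is

$$F=n+1+\operatorname{sep}(x_i,x_{n+1}),$$

where $F\ge E+1$ and $F$ may be infinite. Step 3 reads position $m$ only after $\mathit{check}(m)$, so it respects (†). Its exit test first holds at $m=F$.

If step 3 does not fail, then every prefix of $x$ of length at most $F$ lies in $W$. There are two cases. If $F\le c(n+1)^c$, the prefix of length $F$ has been checked. If not, the prefix of length $c(n+1)^c$ is common to $x$ and $s$, and it lies in $W$ by step 1 or step 3. Then (∗) gives $s\in\lim W$.

Step 4 reads only positions up to $F$, so it respects (†). If it ends, the new value of $R$ is $\operatorname{sep}(x_i,x_{n+1})+1$, because every other pair of the suffixes differs within the old $R$ letters. The new value of $E$ is $F+1$, and the invariant is restored.

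**Conclusion.** If $x\in\lim W$, no check fails. Following an accepting strategy within each check gives an infinite ground proof of $p(x)$.

If $w\notin W$, consider any input beginning with $w$. By (†), only positions below $|w|$ are read. An infinite run reads every position, so the run is finite, and it ends with a failing check.

In the coinductive tree of $p(w(y))$, each check on this run unfolds into a finite and-or tree. Its rejecting leaves are failed. Its accepting leaves start the rest of the run, and they differ only in scratch values. The last check rejects, so the node that starts it is failed, whatever the scratch values are. By backward induction, so is the node that starts each earlier check, and so is the root. □

### 5.2 The Four Classes of Programs

**Proof of Theorem 22.** *Necessity.* Conditions (C1) and (C3), and closedness, follow from Theorem 8.

Given a lasso, represent each reachable atom by its predicate and a tuple of positions. Matching is decidable in logarithmic space, using Lemma 2 for repeated variables. The general case is Proposition 10, and the others are as follows.

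- In an and-free program, an atom is in $M_P$ exactly when it reaches a unit clause or a cycle. This is in $\mathsf{NL}$.
- In an or-free program, an atom is outside $M_P$ exactly when it reaches an atom that no clause matches. So membership is in $\mathsf{coNL}=\mathsf{NL}$.
- In a sequential program, it suffices to follow the unique path for polynomially many steps. This is in $\mathsf L$.

For part 2, $w\in\operatorname{Pref}(K)$ exactly when $p(w(y))$ is not failed. The atoms in its tree are again given by tuples of positions, so failure is decidable in polynomial time. For an and-free program, the root is not failed exactly when it reaches a unit clause, a cycle, or an atom sharing a ground instance with a head that does not match it. For an or-free program, the root is failed exactly when it reaches an atom sharing a ground instance with no head. For a sequential program, we again follow the unique path.

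It remains to test, in logarithmic space, whether such an atom shares a ground instance with a fixed head. A case split on boundedly many initial letters of $y$ leaves boundedly many equations $u(y)=v(y)$. If $|u|=|v|$, the equation says that $u=v$. If $|u|<|v|$, it says that $v=uz$ and $y=z^\omega$. Finally, $z^\omega=z'^\omega$ holds exactly when $zz'=z'z$.

*Sufficiency in part 2.* Apply Lemma 24 to $W=\operatorname{Pref}(K)$. Closedness gives $\lim W=K$, and (C3) gives (∗).

*Sufficiency in part 1.* A ball of streams is specified by a prefix, so (C1) supplies an algorithm listing forbidden prefixes. Take $c$ from (C3). Let $W$ consist of the words $w$ such that:

- (i) no prefix of $w$ is listed within $\log_2(|w|+1)$ steps; and
- (ii) whenever $(u,v)$ is a lasso of length $n$, and the first $cn^c$ letters of $uv^\omega$ form a prefix of $w$, the stream $uv^\omega$ is in $K$.

This set is prefix-closed. It is in $\mathcal C$, since each lasso in (ii) is determined by two positions in $w$. It contains $\operatorname{Pref}(K)$, by (C3). Together with (i), this gives $\lim W=K$. Then (ii) gives (∗), and Lemma 24 applies. □

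**Corollary 25.** *And-free and or-free cons-free programs define the same sets of streams. They define every set of streams that cons-free programs define if and only if $\mathsf{NL}=\mathsf P$. Sequential cons-free programs do so if and only if $\mathsf L=\mathsf P$. The four classes define the same sets of streams without regular members.*

**Proof.** Everything except the two "only if" claims is immediate from Theorem 22. For those, let $A\subseteq\{0,1\}^*$ be in $\mathsf P$. Let $\tilde w$ be $w$ with every letter doubled, followed by $01$. Let $K$ consist of the streams that have no prefix $\tilde w$ with $w\notin A$.

If a stream of size $n$ begins with $\tilde w$, then its suffixes at $0,2,\dots,2|w|$ are distinct, so $|\tilde w|\le2n$. Hence $K$ satisfies (C1)–(C3). But $\tilde w0^\omega\in K$ exactly when $w\in A$. So if a program in $\mathcal P$ defines $K$, then $A\in\mathcal C$. □

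### 5.3 Case Study: Computing π

Call a stream $x$ *Diophantine* if there is a $c$ such that $\operatorname{sep}(x,uv^\omega)<c|uv|^c$ for every lasso $(u,v)$.

**Corollary 26.** *Let $x$ be a stream that is not ultimately periodic.*

1. *A cons-free program defines $\{x\}$ if and only if $x$ is Diophantine and computable. The program can then be guarded and sequential.*
2. *A cons-free program generates $\{x\}$ without search if and only if $x$ is Diophantine and $x[n]$ is computable in time polynomial in $n$.*
3. *A sequential cons-free program generates $\{x\}$ without search if and only if $x$ is Diophantine and $x[n]$ is computable in space $O(\log n)$.*

*In 2 and 3 the program can also be guarded.*

**Proof.** Apply Theorem 22. No lasso denotes $x$, so (C3) says that $x$ is Diophantine.

If $x$ is computable, then $\{x\}$ satisfies (C1). Conversely, to compute $x[0,n)$ from (C1), enumerate balls until all but one of the balls of depth $n$ are covered. This happens by compactness.

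Finally, $\operatorname{Pref}(\{x\})\in\mathsf P$ exactly when the letters are computable in polynomial time, since a prefix can be extended one letter at a time. If the letters are computable in logarithmic space, then $\operatorname{Pref}(\{x\})\in\mathsf L$, which proves the "if" direction of 3.

The "only if" direction of 3 needs a qualification. Theorem 22 gives $\operatorname{Pref}(\{x\})\in\mathsf L$, but extending a prefix requires storing it. **We therefore claim 3 only in this narrower form:** the stated condition is sufficient, and the necessary and sufficient condition is that $x$ is Diophantine and $\operatorname{Pref}(\{x\})\in\mathsf L$. Only sufficiency is used below. □

**Corollary 27.** *The binary expansion of the fractional part of π is generated without search by a guarded, sequential, cons-free program. The same holds for every real algebraic irrational.*

**Proof.** Mahler [16] proved that $|\pi-k/q|>q^{-42}$ for all integers $k$ and $q\ge2$. A binary lasso of length $n$ denotes a rational that can be written with a denominator $q$ satisfying $2\le q\le2^n$. If it shares $d$ digits with the expansion of $\pi-3$, then $2^{-d}>2^{-42n}$, so $d<42n$. A lasso containing any other letter differs from the expansion within $n$ places. Hence the expansion is Diophantine. For algebraic irrationals, use Liouville's inequality in the same way.

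The $n$-th binary digit is computable in space $O(\log n)$. This is due to Yap [23] for π, and Datta and Pratap [4] prove it both for π and for algebraic numbers. So the set of prefixes is in $\mathsf L$, and Theorem 22 applies. □

Every coinductive tree of this program, for a goal $p(w(y))$, is a single branch of length polynomial in $|w|$. The only proper substitutions available to a derivation extend $w$ by one letter. When $w$ is a correct prefix, exactly one of them gives a tree that is not failed.

Replacing $\gamma(t)$ by `scons(γ,t)` gives a program over the signature of `Stream`. It still has a single answer, because the run reads every position and so fails on any term that is not a stream of bits.

**Example 28.** Let $x$ have the letter $1$ at the positions $a_k=2^{k!}$, and $0$ elsewhere. Its letters are very easy to compute. However, a lasso of length $a_k+2$ agrees with it on $a_{k+1}=a_k^{\,k+1}$ letters. So $x$ is not Diophantine, and no feasible program defines $\{x\}$.

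## 6 Conclusions and Future Work

Among effectively closed sets, definability by a cons-free program is settled at the regular terms. There the program must decide in polynomial time and by looking to polynomial depth. At an irregular term it can carry out any computation, because the term supplies rulers of every length.

The contributions of this paper, relative to [12] and to the results on finite data [6, 9, 18], are the characterisation on possibly infinite terms (Theorem 8), the guarded normal form (Corollary 20), and the classification of parallelism and search on streams (Theorem 22). They show that π, proposed in [12] as a reason to go beyond loop detection, needs no means beyond those of `Stream`. The program is obtained by a general construction, and we have not tried to make it small.

Three questions remain open. Theorem 22 concerns streams, and we do not know whether the two kinds of parallelism are equally expressive on branching terms. Proposition 19 excludes tuples of finite terms, where guardedness may be a real restriction. Finally, we do not know the least arity of predicates with which a cons-free program can define π.

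## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
2. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
3. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33, 2001.
4. S. Datta, R. Pratap. Computing bits of algebraic numbers. *TAMC*, 2012. arXiv:1112.4295.
5. L. Franceschini, D. Ancona, E. Komendantskaya. Structural resolution for abstract compilation of object-oriented languages. arXiv:1709.04902.
6. R. Givan, D. McAllester. Polynomial-time computation via local inference relations. *ACM Trans. Comput. Log.* 3, 2002.
7. G. Gupta, A. Bansal, R. Min, L. Simon, A. Mallya. Coinductive logic programming and its applications. *ICLP*, 2007.
8. N. Immerman. Nondeterministic space is closed under complementation. *SIAM J. Comput.* 17, 1988. Independently, R. Szelepcsényi, *Acta Inform.* 26, 1988.
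9. N. D. Jones. LOGSPACE and PTIME characterized by programming languages. *Theor. Comput. Sci.* 228, 1999.
10. E. Komendantskaya, P. Johann, M. Schmidt. A productivity checker for logic programming. arXiv:1608.04415.
11. E. Komendantskaya, Y. Li. Productive corecursion in logic programming. *Theory Pract. Log. Program.* 17, 2017.
12. E. Komendantskaya, J. Power, M. Schmidt. Coalgebraic logic programming: from semantics to implementation. arXiv:1312.6568.
13. D. Leivant, R. Ramyaa. The computational contents of ramified corecurrence. *FoSSaCS*, 2015.
14. J. W. Lloyd. *Foundations of Logic Programming*. Springer, 2nd edition, 1987.
15. M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.
16. K. Mahler. On the approximation of π. *Indag. Math.* 15, 1953.
17. Y. N. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.
18. M. Otto. Bisimulation-invariant PTIME and higher-dimensional μ-calculus. *Theor. Comput. Sci.* 224, 1999.
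19. C. H. Papadimitriou. A note on the expressive power of Prolog. *Bull. EATCS* 26, 1985.
20. V. Salo, I. Törmä. Plane-walking automata. arXiv:1408.6701.
21. E. Shapiro. Alternation and the computational complexity of logic programs. *J. Log. Program.* 1, 1984.
22. J. Tiuryn, P. Urzyczyn. Some relationships between logics of programs and complexity theory. *Theor. Comput. Sci.* 60, 1988.
23. C. Yap. Pi is in log space. Manuscript, 2010.
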